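# A short proof of Blackwell optimality in POMDPs with a reset belief

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially observable Markov decision process (POMDP), an agent acts on a belief about a state that it cannot see. Van Duijl's thesis states that a deterministic belief-based Blackwell optimal policy exists whenever one fixed belief is reached in every step with probability bounded away from zero. Its proof rests on the theory of Hordijk and Yushkevich for Borel state spaces. We give a direct proof, valid against all history-dependent randomised policies, from the contraction principle, a telescoping sum and a geometric tail bound.

The statement needs one correction. Hordijk and Yushkevich let the discount threshold depend on the competing policy, and we prove the theorem in this sense. The definition printed in the thesis asks for a single threshold, and we show with a five-state example that this version is false. On every instance where the single-threshold version is true, our policy satisfies it. We also prove the thesis's theorem on average reward in robust POMDPs in a few lines.

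## 1 Introduction

A Markov decision process (MDP) describes an agent that collects rewards while steering a random system [1]. In a partially observable MDP (POMDP), the agent receives only signals about the state. It summarises them in a *belief*, the conditional distribution of the current state. In a robust POMDP (RPOMDP), an adversary called nature also chooses the transition probabilities.

Over an infinite horizon, discounted reward depends on the choice of a discount factor, while average reward ignores every finite initial period. *Blackwell optimality* avoids both defects by comparing policies at all discount factors close to 1. Finite MDPs always have a Blackwell optimal policy [2]. This does not settle the question for POMDPs, which usually have infinitely many reachable beliefs.

Van Duijl [3, Theorems 6.1 and 6.13] gives a sufficient condition: some belief, which we call the *reset belief*, is reached with probability at least $\delta>0$ from every belief under every action. We regard this as the main theorem of the thesis. Its proof checks seven assumptions from [4, 5] and then applies an ergodicity theorem and an existence theorem from that work. Table 1 compares the available routes.

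| Proof | Main tools |
|---|---|
| [3], through [4, 5] | Measurability and density conditions, uniform geometric ergodicity, Laurent expansions of policy values, continuity of their coefficients |
| Countable-state theory [6] | Deviation matrices, Laurent expansions of policy values, continuity of their coefficients |
| Direct approach of [7] | Average reward theory, applied to a sequence of auxiliary MDPs |
| Section 6.1 | Contraction principle, a telescoping sum, a geometric tail bound |

Table 1: Routes to Blackwell optimality in the presence of a reset belief

### Contributions

Our main contribution is a self-contained proof of this theorem from two short lemmas (Theorem 6.1). It uses no invariant distributions, no topology on policies, and no existence theorem for discount or average optimal policies. Stationary and history-dependent competitors are handled by the same estimate.

We also determine in which sense the theorem holds. With infinitely many beliefs, it matters whether "close to 1" may depend on the competitor. It may in [4, 5], but not in [3, Definition 4.2]. Under the latter definition the theorem is false (Proposition 6.4). Our policy nevertheless meets that definition whenever any policy does (Corollary 6.5), so no true case of the statement is lost.

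Finally, we prove the average reward result [3, Theorem 5.4] without game theory and without its restriction on nature.

### Outline

Section 2 reviews earlier work and credits the ideas that we use. Sections 3 and 4 fix the notation and the model. Section 5 treats average reward, and Section 6, which is independent of it, contains the main proof and the counterexample. Sections 7 and 8 discuss the scope of the results and conclude.

## 2 Related work

For finite MDPs, Miller and Veinott [8] and Veinott [9] expand discounted values around discount factor 1 and optimise the coefficients lexicographically. The nested action sets in our proof come from this line of work.

For infinite state spaces, Dekker and Hordijk [6] extend the method to countable models, and Yushkevich [10] and Hordijk and Yushkevich [4, 5] extend it to Borel models. The passage from stationary to arbitrary competitors in [5] uses an additional integrability condition. Our Lemma 6.3 plays the corresponding role. These theories cover far more general models than ours, and we claim no novelty for existence under a recurrence condition.

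Closest in spirit is the work of Cavazos-Cadena and Lasserre [7]. Under a simultaneous Doeblin condition, they replace Laurent expansions by a sequence of average reward optimality equations. We remove the average reward layer as well, using Ross's observation [11] that a one-step reset acts as a discount factor; see [12] for its history. Our contribution is to apply this device at every order of the expansion and to finish with one elementary estimate. The accounts of [4–11] given here rely on recollection, abstracts and secondary sources, not on a line-by-line comparison. No proof below depends on them.

That a single threshold can fail in countable MDPs goes back to Maitra [13]. For general POMDPs, Rosenberg, Solan and Vieille [14] prove that $\varepsilon$-Blackwell optimal policies exist and that exact ones need not. Our example shows that a reset belief does not restore a single threshold. Chatterjee, Lurie, Saona and Ziliotto [15] study a weaker Doeblin condition on beliefs, for the purpose of approximating the uniform value.

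For RPOMDPs, the average reward theorem of [3] is obtained there from the theory of convex semi-infinite games [16].

## 3 Preliminaries

For a finite set $X$, let $\Delta(X)$ denote its probability simplex and $\mathbf e_x$ the point mass at $x$. For a bounded real function $f$, let $\|f\|=\sup|f|$.

We use the *contraction principle*: if a map $T$ from the bounded real functions on a set to themselves satisfies $\|Tu-Tv\|\le q\|u-v\|$ for some $q<1$, then it has a fixed point.

## 4 The Model

### 4.1 Partial observability

A POMDP $(S,A,P,r,Z,O,\mathbf b_0)$ has finite nonempty sets $S$, $A$ and $Z$ of states, actions and observations. Playing $a$ in state $s$ earns the unobserved reward $r(s,a)$. The system then moves to $s'$ with probability $P(s,a,s')$, and the agent sees $o$ with probability $O(s',o)$. The distribution $\mathbf b_0\in\Delta(S)$ is the agent's belief at its first decision. We fix $M>0$ with $|r|\le M$.

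A *policy* assigns a distribution on $A$ to every finite history of actions and observations. The set of all policies is $\Pi$. Those that depend only on the current belief form $\Pi_B$, and the deterministic ones among them form $\Pi_{DB}$.

From belief $\mathbf b$ and action $a$, observation $o$ has probability $\sum_{s,s'}\mathbf b(s)P(s,a,s')O(s',o)$. When this is positive, the updated belief is proportional to $s'\mapsto\sum_s\mathbf b(s)P(s,a,s')O(s',o)$. This defines transition probabilities $\mathcal P(\mathbf b,a,\mathbf b')$ on the set $\mathcal B$ of beliefs reachable from $\mathbf b_0$. Each pair $(\mathbf b,a)$ has at most $|Z|$ successors. We put

$$\bar r(\mathbf b,a)=\sum_s\mathbf b(s)r(s,a),\qquad \mathcal Pu(\mathbf b,a)=\sum_{\mathbf b'}\mathcal P(\mathbf b,a,\mathbf b')u(\mathbf b').$$

Let $\mathbf b_t$ and $a_t$ be the belief and action at time $t$. Under any policy, given the observed history up to and including $a_t$, Bayes' rule shows that the state has law $\mathbf b_t$ and the next belief has law $\mathcal P(\mathbf b_t,a_t,\cdot)$. The discounted reward for $\gamma\in(0,1)$ is therefore

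$$R_\gamma(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[\bar r(\mathbf b_t,a_t)].$$

We also allow the process to start from other beliefs in $\mathcal B$, and suppress the starting belief in the notation.

### 4.2 Two notions of Blackwell optimality

**Definition 4.1 (Blackwell optimality).** A policy $\pi^*\in\Pi'$ is *Blackwell optimal in* $\Pi'\subseteq\Pi$ if, for every starting belief in $\mathcal B$ and every $\pi\in\Pi'$, there is a $\gamma_0<1$ such that $R_\gamma(\pi^*)\ge R_\gamma(\pi)$ for all $\gamma\in(\gamma_0,1)$.

**Definition 4.2 (Strong Blackwell optimality).** A policy $\pi^*\in\Pi'$ is *strongly Blackwell optimal in* $\Pi'$ if there is a $\gamma_0<1$ such that, starting from $\mathbf b_0$, we have $R_\gamma(\pi^*)\ge R_\gamma(\pi)$ for all $\pi\in\Pi'$ and all $\gamma\in(\gamma_0,1)$.

The first notion is the conclusion of the existence theorem that [3] invokes. The second is the definition printed in [3].

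### 4.3 Robustness

In an RPOMDP, nature selects transition functions from an uncertainty set, following a policy $\theta$ from a nonempty class $\Theta$. Writing $r_t$ for the reward at time $t$, the average reward is

$$R_{\rm avg}(\pi,\theta)=\liminf_{T\to\infty}\mathbb E_{\pi,\theta}\Big[\frac1{T+1}\sum_{t=0}^Tr_t\Big]\in[-M,M].$$

A deterministic *finite-state controller* on a memory set $N=\{1,\dots,k\}$ consists of an initial memory state, an action map $N\times Z\to A$ and an update map $N\times Z\times A\to N$. These controllers form a finite set $\Pi_{FSC_k}$.

A *mixed controller* $x\in\Delta(\Pi_{FSC_k})$ draws one of them before play begins. As in [3], its payoff is $J(x,\theta)=\sum_\pi x(\pi)R_{\rm avg}(\pi,\theta)$. If nature uses a finite mixture of policies, the payoff is averaged over that mixture too.

## 5 Average reward optimality in RPOMDPs

The next statement contains [3, Theorem 5.4], in which nature is finitely randomised.

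**Theorem 5.1.** *For every RPOMDP, every class $\Theta$ and every memory bound $k$, some mixed controller maximises $\inf_{\theta\in\Theta}J(x,\theta)$ over $x\in\Delta(\Pi_{FSC_k})$.*

*Proof.* Each $J(\cdot,\theta)$ is linear with coefficients in $[-M,M]$, so $J(x,\theta)\le J(y,\theta)+M\sum_\pi|x(\pi)-y(\pi)|$. Taking infima over $\theta$ and exchanging $x$ and $y$ shows that the objective is Lipschitz. It therefore attains its maximum on the compact simplex. □

The proof also works if the limit inferior is taken after mixing. Each finite-horizon average satisfies the same inequality, and $\liminf$ preserves it.

## 6 Blackwell optimality

### 6.1 Blackwell optimality in POMDPs

We work under the hypothesis of [3].

**Assumption 1.** *There are $\mathbf b^\circ\in\mathcal B$ and $\delta>0$ such that $\mathcal P(\mathbf b,a,\mathbf b^\circ)\ge\delta$ for all $(\mathbf b,a)\in\mathcal B\times A$.*

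**Theorem 6.1.** *Under Assumption 1, some $\pi^*\in\Pi_{DB}$ is Blackwell optimal in the class $\Pi$ of all policies, and hence also in $\Pi_B$.*

Throughout, we write $\rho=1-\gamma$. The first lemma constructs $\pi^*$ and expresses the loss of any competitor as a sum of one-step losses. The second shows that the belief is likely to lie in a fixed finite set.

#### 6.1.1 Helper lemmas

**Lemma 6.2.** *Under Assumption 1, there are a policy $\pi^*\in\Pi_{DB}$ and functions $d_0,d_1,\ldots:\mathcal B\times A\to\mathbb R$ with the following properties.*

*(a) For every $(\mathbf b,a)$, the first nonzero term of $d_0(\mathbf b,a),d_1(\mathbf b,a),\dots$, if there is one, is positive.*

*(b) $\|d_k\|\le2M\delta^{-k-1}$ for all $k$.*

*(c) For $0<\rho<\delta$, the function $D_\rho=\sum_k\rho^kd_k$ satisfies, for every starting belief and every $\pi\in\Pi$,*

$$R_\gamma(\pi^*)-R_\gamma(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[D_\rho(\mathbf b_t,a_t)].\tag{1}$$

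*Proof.* For bounded $u:\mathcal B\to\mathbb R$, put $Qu=\mathcal Pu-\delta u(\mathbf b^\circ)$. By Assumption 1, $Qu(\mathbf b,a)$ is a combination of values of $u$ with nonnegative weights of total $1-\delta$. Hence $\|Qu\|\le(1-\delta)\|u\|$.

Start with $A_0(\mathbf b)=A$ and $g_0=\bar r$. Given nonempty sets $A_k(\mathbf b)\subseteq A$ and a bounded function $g_k$, the contraction principle gives a bounded solution $u_k$ of

$$u_k(\mathbf b)=\max_{a\in A_k(\mathbf b)}\big[g_k(\mathbf b,a)+Qu_k(\mathbf b,a)\big].\tag{2}$$

Regarding $u_k$ as a function of $(\mathbf b,a)$ that ignores $a$, define

$$d_k=u_k-g_k-Qu_k,\qquad A_{k+1}(\mathbf b)=\{a\in A_k(\mathbf b):d_k(\mathbf b,a)=0\},\qquad g_{k+1}=-Qu_k.$$

The set $A_{k+1}(\mathbf b)$ consists of the maximisers in (2), so it is nonempty and the recursion continues. A decreasing sequence of nonempty finite sets has a common element, so we can choose $\pi^*(\mathbf b)\in\bigcap_kA_k(\mathbf b)$. Then $d_k(\mathbf b,\pi^*(\mathbf b))=0$ for all $k$ and $\mathbf b$.

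(a) If $d_0,\dots,d_{k-1}$ vanish at $(\mathbf b,a)$, then $a\in A_k(\mathbf b)$, and (2) gives $d_k(\mathbf b,a)\ge0$.

(b) From (2) we get $\|u_k\|\le\|g_k\|+(1-\delta)\|u_k\|$, so $\|g_{k+1}\|\le\|u_k\|\le\|g_k\|/\delta$. By induction, $\|g_k\|\le M\delta^{-k}$ and $\|u_k\|\le M\delta^{-k-1}$. Thus $\|d_k\|\le(2-\delta)\|u_k\|+\|g_k\|\le2M\delta^{-k-1}$.

(c) By these bounds, $u=\sum_k\rho^ku_k$ converges uniformly, and $\sum_k\rho^kg_k=\bar r-\rho Qu$. Hence $D_\rho=u-\bar r-\gamma Qu$, that is,

$$\bar r+D_\rho=u-\gamma\mathcal Pu+\gamma\delta u(\mathbf b^\circ).$$

Evaluate this at $(\mathbf b_t,a_t)$, take expectations, multiply by $\gamma^t$ and sum over $t$. Since $u$ is bounded and $\mathbb E_\pi[\mathcal Pu(\mathbf b_t,a_t)]=\mathbb E_\pi[u(\mathbf b_{t+1})]$, the terms $u-\gamma\mathcal Pu$ telescope. For the starting belief $\mathbf b$ we obtain

$$R_\gamma(\pi)+\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[D_\rho(\mathbf b_t,a_t)]=u(\mathbf b)+\frac{\gamma\delta}{\rho}u(\mathbf b^\circ).$$

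The right side does not depend on $\pi$, and for $\pi=\pi^*$ the sum on the left is zero. This proves (1). □

**Lemma 6.3.** *Under Assumption 1, for every starting belief and every $\varepsilon>0$, there is a finite set $F\subseteq\mathcal B$ such that $\Pr_\pi(\mathbf b_t\notin F)\le\varepsilon$ for all $t$ and all $\pi\in\Pi$.*

*Proof.* Choose $n\ge1$ with $(1-\delta)^n\le\varepsilon$. Let $F$ be the finite set of beliefs reachable in at most $n$ steps from the starting belief or from $\mathbf b^\circ$. If $\mathbf b_t\notin F$, then $t>n$ and each of the last $n$ transitions missed $\mathbf b^\circ$. Given the past, a transition does so with probability at most $1-\delta$. □

#### 6.1.2 Proving Blackwell optimality

*Proof of Theorem 6.1.* Take $\pi^*$ from Lemma 6.2, and fix a starting belief and a policy $\pi\in\Pi$. If $d_k(\mathbf b_t,a_t)=0$ almost surely under $\pi$ for all $k$ and $t$, then (1) gives $R_\gamma(\pi^*)=R_\gamma(\pi)$ for all $\rho<\delta$.

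Otherwise, let $k$ be the least index for which $\Pr_\pi(d_k(\mathbf b_\tau,a_\tau)\ne0)>0$ at some time $\tau$, and fix such a $\tau$. Almost surely, $d_0,\dots,d_{k-1}$ vanish at every $(\mathbf b_t,a_t)$, so $d_k(\mathbf b_t,a_t)\ge0$ by Lemma 6.2(a). In particular,

$$c:=\mathbb E_\pi[d_k(\mathbf b_\tau,a_\tau)]>0.$$

Put $C=4M\delta^{-k-2}$. For $\rho\le\delta/2$, Lemma 6.2(b) gives $\sum_{j>k}\rho^j\|d_j\|\le C\rho^{k+1}$. So, almost surely and for all $t$,

$$D_\rho(\mathbf b_t,a_t)\ \ge\ \rho^kd_k(\mathbf b_t,a_t)-C\rho^{k+1}\ \ge\ -C\rho^{k+1}.\tag{3}$$

Take $F$ from Lemma 6.3 with $\varepsilon=c/(2C)$. At each of the finitely many pairs in $F\times A$, the power series $D_\rho$ is zero or has a positive first nonzero coefficient. Hence $D_\rho\ge0$ on $F\times A$ for all sufficiently small $\rho$. For such $\rho$, (3) yields

$$\mathbb E_\pi[D_\rho(\mathbf b_\tau,a_\tau)]\ge\rho^k(c-C\rho),\qquad \mathbb E_\pi[D_\rho(\mathbf b_t,a_t)]\ge-\varepsilon C\rho^{k+1}\quad\text{for all }t.$$

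In (1), use the first bound at time $\tau$ and the second at all other times. Since $\sum_t\gamma^t=1/\rho$ and $\varepsilon C=c/2$,

$$R_\gamma(\pi^*)-R_\gamma(\pi)\ \ge\ \rho^k\Big(\gamma^\tau(c-C\rho)-\frac c2\Big).$$

The bracket tends to $c/2>0$ as $\gamma\to1$, which proves the theorem. □

### 6.2 Strong Blackwell optimality

The proof of the main theorem is now complete. We next show that the dependence of its threshold on the competitor cannot be removed.

**Proposition 6.4.** *There is a POMDP with five states, two actions and two observations that satisfies Assumption 1 and has no strongly Blackwell optimal policy, either in $\Pi$ or in $\Pi_B$.*

*Proof.* Let $S=\{\circ\}\cup\{0,1\}^2$, $A=\{0,1\}$ and $\mathbf b_0=\mathbf e_\circ$. Set

$$P\big((i,j),a,\cdot\big)=\tfrac12\mathbf e_\circ+\tfrac14\mathbf e_{(i,a)}+\tfrac14\mathbf e_{(1,a)},\qquad r\big((i,j),a\big)=(1-a)i+2j.$$

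The state $\circ$ has the same transitions and rewards as $(0,0)$. The observation tells the agent only whether the state is $\circ$. Assumption 1 holds with $\mathbf b^\circ=\mathbf e_\circ$ and $\delta=1/2$.

Write $(i_t,j_t)$ for the state at time $t$, reading $\circ$ as $(0,0)$. Let $n_t$ be the number of steps since the latest visit to $\circ$. The agent knows $n_t$, and its law does not depend on the policy. The belief $\mathbf b_t$ gives probability $2^{-n_t}$ to $i_t=0$. Moreover, $j_0=0$ and $\mathbb E_\pi[2j_{t+1}]=\mathbb E_\pi[a_t]$. Therefore

$$R_\gamma(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\big[(1-a_t)(1-2^{-n_t})+a_t\gamma\big].$$

A policy in $\Pi_{DB}$ maximises every term, by playing 1 exactly when $\gamma>1-2^{-n_t}$. So any policy that is optimal for $\gamma$, in $\Pi$ or in $\Pi_B$, must almost surely play 0 when $\gamma<1-2^{-n_t}$ and play 1 when $\gamma>1-2^{-n_t}$.

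Given $\gamma_0\in(0,1)$, choose $t$ with $1-2^{-t}>\gamma_0$. The event $n_t=t$ has probability $2^{-t}>0$. On this event, optimality for $\gamma\in(\gamma_0,1-2^{-t})$ forces $a_t=0$, whereas optimality for $\gamma\in(1-2^{-t},1)$ forces $a_t=1$. No policy is therefore optimal on all of $(\gamma_0,1)$. □

Thus Theorems 6.1 and 6.13 of [3] have to be read with our Definition 4.1. This also affects the step from $\Pi_B$ to $\Pi$ in [3, Lemma 6.12], whose proof uses a threshold common to all belief-based competitors. Our proof does not need that step.

The policy $\pi^*$ satisfies the strong definition whenever this is possible, and it always does so up to a vanishing error.

**Corollary 6.5.** *Suppose Assumption 1 holds, and let $\pi^*$ be the policy of Lemma 6.2.*

*(a) Let $\Pi'$ be $\Pi$ or $\Pi_B$. If some policy is strongly Blackwell optimal in $\Pi'$, then so is $\pi^*$.*

*(b) $\sup_{\pi\in\Pi}R_\gamma(\pi)-R_\gamma(\pi^*)\to0$ as $\gamma\to1$.*

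*Proof.* (a) Let $\sigma$ be strongly Blackwell optimal in $\Pi'$. For $\gamma$ near 1, the difference $R_\gamma(\sigma)-R_\gamma(\pi^*)$ is nonnegative by the choice of $\sigma$ and nonpositive by Theorem 6.1. It is a power series in $\gamma$ with bounded coefficients that vanishes on an interval, so it vanishes on all of $(0,1)$. Hence the threshold of $\sigma$ also works for $\pi^*$.

(b) Fix $\varepsilon>0$ and take $F$ from Lemma 6.3. Since $d_0\ge0$, for all sufficiently small $\rho$ we have $D_\rho\ge-4M\delta^{-2}\rho$ everywhere and $D_\rho\ge0$ on $F\times A$. Neither condition involves the competitor. By (1), $R_\gamma(\pi^*)-R_\gamma(\pi)\ge-4M\delta^{-2}\varepsilon$ for all $\pi\in\Pi$ simultaneously. □

Note that the rewards in (b) are not normalised by $1-\gamma$.

## 7 Discussion

The proof uses the reset twice. In Lemma 6.2 it makes every order of the expansion a contraction. In Lemma 6.3 it controls the higher-order errors. The second use matters because an error of order $\rho^{k+1}$ per step, accumulated over the effective horizon $1/\rho$, could otherwise cancel an advantage of order $\rho^k$.

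Partial observability enters only through the belief process. The same proof applies to any countable MDP with a reset state, bounded rewards, finitely many actions and finitely many successors per action.

We have not treated the conditional result on Blackwell optimal controllers in RPOMDPs [3, Theorem 6.17], which is independent of the theorem studied here. We also leave open whether Blackwell optimal policies exist under the weaker Doeblin condition of [15], where beliefs only return close to a fixed belief.

## 8 Conclusion

A POMDP with a reset belief has a deterministic belief-based policy that is Blackwell optimal among all policies. This follows from a sequence of contractions and a single estimate. The discount threshold must in general depend on the competitor, but the same policy admits a common threshold whenever any policy does. For mixed finite-state controllers in RPOMDPs, average optimality follows from continuity on a simplex.
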